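# Disentangling Causal Effects from Arbitrary Sets of Interventions: A Complete Criterion without Additive or Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatments are often tested in bundles, although decisions about them are taken one at a time. Jeunen et al. (2022) showed that the effect of one treatment can be recovered from observations and a joint intervention, despite hidden confounding, if the noise is additive, Gaussian and independent of the covariates, and no treatment causes another. We replace this sufficient condition by a complete characterisation. For any causal graph, any family of experiments and any target intervention, we give a necessary and sufficient graphical condition for identifiability that can be checked in polynomial time. Mechanisms need only be continuous increasing bijections of a scalar noise term. The noise may have any law with full support and may depend on the covariates. Observational data are not required. For Gaussian noise we give complete criteria when observational data are available or the covariance is unrestricted, and we prove that the remaining Gaussian case is coNP-hard.

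## 1 Introduction

A trial may randomise a combination of drugs, and a platform may test several changes together. The analyst is then asked what one component would do if the others were left to follow their usual course. This is difficult because treatments interact, respond to one another, and share hidden causes with the outcome.

Jeunen et al. (2022, Theorem 2) give a positive answer in the model

$$X_i=f_i(C)+U_i,\qquad Y=f_Y(C,X)+U_Y,\qquad U\sim\mathcal N(0,\Sigma),\qquad U\perp C.$$

Here $\mathbb E[Y\mid \mathrm{do}(X_i),C]$ is identified by the observational regime and one experiment on a set containing $X_i$. Elahi et al. (2024) allow edges between treatments. They keep additive Gaussian noise, and they ask for an experiment on all treatments as well as an experiment on all the parents of each treatment. Neither result decides whether a given effect follows from the experiments that happen to be available.

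We settle that question for a much larger class of models. The contributions are as follows.

1. Two graphical obstructions to identification, each with explicit counterexamples. (§3.1)
2. A proof that there are no other obstructions, for additive models and for non-additive monotone models. This is the main result. (§3.2)
3. Complete criteria for Gaussian noise in two settings, and a hardness theorem outside them. (§3.3)
4. A polynomial-time test, and a characterisation of the designs that disentangle every effect under unrestricted confounding. (§4)

## 2 Related Work

**Separating and combining interventions:** Saengkyongam and Silva (2020) identify joint effects from observations and single interventions under additive Gaussian noise. Kekić et al. (2025) instead assume an outcome mechanism that is additive across treatments. Jeunen et al. (2022) and Elahi et al. (2024) study the reverse direction and are the closest work to ours. The latter identify all average effects with $O(d_{\max}\log^3K)$ random experiments, for $K$ treatments and maximum degree $d_{\max}$. They also learn the graph, which we take as known. They state their parent-set condition as necessary and sufficient. Corollary 2 shows that it is not necessary under the regularity assumed here.

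**Identification from several regimes:** Without functional restrictions, complete criteria are known for observational data (Tian and Pearl, 2002; Shpitser and Pearl, 2006) and for arbitrary experiments (Lee et al., 2019; Kivva et al., 2022). We borrow C-trees, and the reductions to ancestors and districts, from this literature. Its criteria do not permit disentangling under unrestricted confounding.

**Linear models:** Drton et al. (2011) prove that C-trees are the only obstruction to global identification of all parameters of a linear Gaussian model from observations. Our first counterexample adapts their Laplacian covariance. Hyttinen et al. (2012) identify linear models from experiments under their pair and covariance conditions, and they derive effects in unions and intersections of experiments. Our condition [Pair], Corollary 2 and Lemma 3(i)–(ii) are nonlinear relatives of those ideas.

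**Monotone mechanisms:** Uniqueness of increasing triangular transports is classical (see Bogachev et al., 2005). Nasr-Esfahany et al. (2023), Javaloy et al. (2023) and Chen and Du (2025) study counterfactual identification through the map between the noise vectors of two models, mostly under independent noise. We use the same map. In our setting it may mix coordinates, and we determine when the mixing can affect a given effect.

## 3 Model Identifiability

An estimand is *identifiable* in a class of models if any two models in the class that produce the same data give it the same value. This is the notion used by Jeunen et al. It involves no faithfulness or genericity assumption.

**Problem Definition.** Let $V=\{1,\dots,K,y\}$ index the treatments and the outcome $Y=X_y$. Let $G$ be a known acyclic directed mixed graph on $V$ in which $y$ has no children. Covariates $C$ are unaffected by interventions. A *monotone model* has equations

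$$X_v=f_v(C,X_{\mathrm{PA}(v)},U_v),\qquad v\in V,$$

and satisfies the following for every $c$.

- **(M1)** The function $f_v(c,\cdot,\cdot)$ is continuous, and is an increasing bijection of $\mathbb R$ in its last argument.
- **(M2)** Given $C=c$, the law of $U$ has full support in $\mathbb R^V$.
- **(M3)** Given $C=c$, the vectors $U_B$ and $U_{B'}$ are independent whenever $B,B'$ are disjoint and no bidirected edge joins them.

The model is *additive* if $f_v=g_v(C,X_{\mathrm{PA}(v)})+U_v$. It is *Gaussian* if $U$ is Gaussian given $C$. The graph is *fully confounded* if all bidirected edges are present, so that (M3) is vacuous. This is the setting of Jeunen et al., whose model we read with continuous mechanisms and nonsingular $\Sigma$. Monotone models also cover location-scale and post-nonlinear mechanisms satisfying (M1).

A *design* $\mathcal I$ is a nonempty family of subsets of $\{1,\dots,K\}$. The data are the laws of $(C,X_{V\setminus S})$ under $\mathrm{do}(X_S=z)$, for all $S\in\mathcal I$ and $z\in\mathbb R^S$. The observational regime is $S=\emptyset$. For a set $T$ of treatments, the estimands are

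$$\text{the \emph{law} }\ \mathsf P(Y\mid\mathrm{do}(X_T),C)\qquad\text{and the \emph{mean} }\ \mathbb E[Y\mid\mathrm{do}(X_T),C].$$

For the mean, we restrict to models in which $Y$ is integrable under the target intervention, given $C$. In the additive class we require the same of $U_y$.

If two models produce the same data, then for almost every $c$ their conditional laws agree at all rational $z$. By continuity they then agree at all $z$. We therefore fix $c$ and drop it from the notation. Our counterexamples do not use $C$.

The *districts* of $B\subseteq V$ are the connected components of $B$ under the bidirected edges inside $B$. The set $B$ is *spared* if some $S\in\mathcal I$ is disjoint from it. Put

$$A=\{v: v\text{ has a directed path to }y\text{ containing no vertex of }T\},\qquad A^-=A\setminus\{y\}.$$

Then $y\in A$, and every parent of a vertex in $A$ lies in $A\cup T$.

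**Definition.** A *masked tree* with root $v$ is a set $H\ni v$ such that:

1. every vertex of $H$ has a directed path to $v$ inside $H$;
2. $H$ has a single district;
3. every $S\in\mathcal I$ that meets $H$ contains $v$.

The first two requirements say that $H$ carries a C-tree. The third says that every experiment touching the tree also overrides its root. Our criteria use the following conditions.

- **[Tree]** No masked tree with root in $A$ meets $T$.
- **[District]** Every district of $A$ is spared.
- **[District⁻]** Every district of $A^-$ is spared.

### 3.1 Unidentifiability: Two Obstructions

**Proposition 1 (Masked trees).** *If [Tree] fails, then two linear Gaussian models produce the same data and have different means.*

*Proof.* Let $H$ be a masked tree with root $v\in A$ that meets $T$. Give each $i\in H\setminus\{v\}$ a child $\pi(i)\in H$. By acyclicity, iterating $\pi$ leads to $v$. Also choose a bidirected spanning tree of $H$, and let $\rho(i)$ be the neighbour of $i$ on the way to $v$ in that tree.

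Take independent standard normals $(\xi_j)_{j\in V}$ and set

$$U_j=\xi_j-\sum_{i:\rho(i)=j}\xi_i\quad (j\in H\setminus\{v\}),\qquad U_j=\xi_j\quad\text{otherwise}.$$

Let $U'$ equal $U$ except at $v$, where

$$U'_v=\sum_{j\in H}U_j=\xi_v+\sum_{i:\rho(i)=v}\xi_i .$$

Both vectors are invertible linear images of $\xi$. In each of them, $\xi_i$ occurs only in coordinate $i$ and possibly in coordinate $\rho(i)$. So both satisfy (M2) and (M3). Define two models on $H$:

| | $\mathcal M$ | $\mathcal M'$ |
|---|---|---|
| $j\in H\setminus\{v\}$ | $X_j=\sum_{\pi(i)=j}X_i+U_j$ | $X_j=\sum_{\pi(i)=j}X_i+U'_j$ |
| root | $X_v=\sum_{\pi(i)=v}X_i+U_v$ | $X_v=U'_v$ |

Choose a directed path from $v$ to $y$ in $A$. It meets $H$ only at $v$. In both models, let each later variable on this path equal its predecessor plus its own noise. Let all remaining variables equal their noise.

Let $S\in\mathcal I$. If $v\in S$, the only differing equation is removed. If $v\notin S$, then $S\cap H=\emptyset$, so $X_v=\sum_{j\in H}U_j$ in both models. Hence the data agree.

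Now set every treatment in $T$ to $1$. The mean of $Y$ is $0$ in $\mathcal M'$. In $\mathcal M$ it is the number of vertices of $T\cap H$ whose $\pi$-path to $v$ contains no other vertex of $T$. This number is at least one. ∎

The second obstruction is dependence among noise terms that no single regime reveals.

**Proposition 2 (Unspared districts).** *If [District] fails, then the law is not identifiable in additive models, and the mean is not identifiable in monotone models. If [District⁻] fails, then the mean is not identifiable in additive models.*

The counterexamples are in Appendix A.

### 3.2 Identifiability for Monotone and Additive Models

**Theorem 1 (Complete criterion for disentangled conditional effects).** *Let $G$, $\mathcal I$ and $T$ be arbitrary. The following are equivalent:*

1. *[Tree] and [District] hold;*
2. *the law is identifiable in monotone models;*
3. *the mean is identifiable in monotone models;*
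4. *the law is identifiable in additive models.*

*When they hold, the joint law $\mathsf P(X_A\mid\mathrm{do}(X_T),C)$ is identifiable in monotone models.*

*The mean is identifiable in additive models if and only if [Tree] and [District⁻] hold.*

To prove sufficiency, we write the noise of one model as a function of the noise of another model with the same data. Coordinate $v$ of this function turns out to involve only a masked tree rooted at $v$. Under [Tree], the two noise vectors on $A$ are therefore functions of each other. Condition [District] ensures that their laws correspond. Appendix B gives the proof.

Under full confounding, [Tree] has a simpler form.

- **[Path]** For every directed path $v_0\to\dots\to v_m$ with $m\ge1$, $v_0\in T$ and $v_1,\dots,v_m\in A$, some $S\in\mathcal I$ contains one of $v_0,\dots,v_{m-1}$ and omits $v_m$.

Indeed, a path violating [Path] is then a masked tree. Conversely, a masked tree violating [Tree] contains a directed path from $T$ to its root. Starting that path at its last vertex in $T$ gives a violation of [Path].

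**Corollary 1 (Unrestricted confounding).** *Let $G$ be fully confounded and $\emptyset\in\mathcal I$. In monotone or additive models, Gaussian or not, the law and the mean are each identifiable if and only if [Path] holds.*

*In particular, let $\mathcal I=\{\emptyset,S\}$ and $i\in S$. The effect of $X_i$ is identifiable if and only if no other member of $S$ lies on a directed path from $i$ to $y$.*

*Proof.* The observational regime spares every set, so Theorem 1 gives sufficiency. Proposition 1 gives necessity in each class. In the special case, a path from $i$ into $A$ violates [Path] exactly when its last vertex is in $S$. ∎

The special case contains both theorems of Jeunen et al. It shows that additivity, Gaussianity and independence of $U$ from $C$ can all be dropped from their main theorem. It also specifies exactly which edges between treatments can be allowed.

### 3.3 Identifiability for Gaussian Models

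A Gaussian law is determined by its bivariate margins, which suggests weakening [District].

- **[Pair]** Every subset of $A$ with at most two elements is spared.

The next two theorems hold for both the law and the mean, and for both Gaussian additive and Gaussian monotone models.

**Theorem 2 (Complete criteria under Gaussian noise).**

1. *Suppose [District] holds, as it does when $\emptyset\in\mathcal I$. Then the effect is identifiable if and only if [Tree] holds.*
2. *Suppose $G$ is fully confounded, with $\mathcal I$ arbitrary. Then the effect is identifiable if and only if [Path] and [Pair] hold.*

Part 2 settles the noise model of Jeunen et al. and Elahi et al. for every directed acyclic graph, design and target. What remains is the case with prescribed zeros in the covariance and no observational data. It has no polynomial-time criterion unless P = NP.

**Theorem 3 (Hardness of the remaining case).** *Given $(G,\mathcal I,T)$, deciding identifiability under Gaussian noise is coNP-hard. This holds even when $|T|=1$ and $\mathcal I$ consists of two single-treatment experiments.*

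The proofs are in Appendices C and D.

## 4 Methodology

**Checking a design.** Conditions [District], [District⁻] and [Pair] can be checked directly. For [Tree] we use the pruning of Tian and Pearl (2002), started from a set that combines all the experiments.

> **Algorithm 1: Testing [Tree]**
>
> For each $v\in A$:
> 1. Set $H\leftarrow V\setminus\bigcup\{S\in\mathcal I:v\notin S\}$.
> 2. Delete from $H$ every vertex with no directed path to $v$ inside $H$.
> 3. Replace $H$ by its district containing $v$.
> 4. Repeat steps 2 and 3 until $H$ is stable. If $H$ then meets $T$, report failure.
>
> If no failure is reported, [Tree] holds.

Every masked tree rooted at $v$ lies in the initial set and survives each step. The final set is itself a masked tree, so the algorithm is correct. With $e$ edges, it takes time $O(|V|^2(|V|+e+|\mathcal I|))$. When the criterion holds, any model in the class that reproduces all the regimes gives the correct effect, even if some of its mechanisms are wrong.

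**Choosing a design.** Say that $S$ *cuts* an edge $i\to j$ if $i\in S$ and $j\notin S$.

**Corollary 2 (Disentangling all effects).** *In the setting of Corollary 1, suppose every treatment is an ancestor of $y$. The following are equivalent:*

1. *every single-treatment effect is identifiable;*
2. *the effect of every set of treatments is identifiable;*
3. *every directed edge is cut by some experiment.*

*Besides the observational regime, $\lceil\log_2(K+1)\rceil$ experiments always suffice, and this many are necessary when the directed graph is complete. If each treatment has at most $d$ parents, then $m\ge1$ experiments suffice whenever $\binom{m}{\lceil m/2\rceil}\ge d+1$.*

*Proof.* If every edge is cut, the last edge of each path verifies [Path]. An uncut edge $i\to j$ violates [Path] for $T=\{i\}$. This proves the equivalence.

The counts use standard separating systems. Label the vertices $0,\dots,K$ in reverse topological order, with $y$ labelled $0$. Let experiment $k$ contain the vertices whose $k$th binary digit is $1$. Labels decrease along edges, so the leading digit at which the two labels differ gives a cut. In a complete graph, the $K+1$ vertices need distinct membership patterns, which gives the lower bound.

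Finally, colour the treatments greedily in topological order with $d+1$ colours. Assign the colours distinct $\lceil m/2\rceil$-subsets of the $m$ experiments. These subsets are nonempty and none contains another, so every edge is cut. ∎

The last bound is $\log_2 d+O(\log\log d)$ and does not depend on $K$.

## 5 Worked Examples

The results are theoretical, and we report no simulations. In the table below, the graph is fully confounded, every treatment is a parent of $y$, and $T=\{1\}$.

| Edges between treatments | Design | Gaussian noise | General noise |
|---|---|---|---|
| $2\to3$ | $\emptyset,\{1,2,3\}$ | identifiable | identifiable |
| $1\to2\to3$ | $\emptyset,\{1,3\}$ | not identifiable | not identifiable |
| $1\to2\to3$ | $\emptyset,\{1,3\},\{2\}$ | identifiable | identifiable |
| $1\to2\to3$, $1\to3$ | $\emptyset,\{1,3\},\{2\}$ | not identifiable | not identifiable |
| none, $K=4$ | $\{1,2\},\{1,3\},\{1,4\}$ | identifiable | not identifiable |

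In the first row, the effect of $X_1$ is identifiable although that of $X_2$ is not. In the third, $X_1$ is disentangled even though it is only ever manipulated together with one of its descendants. In the last, [Pair] holds and [District] fails, so Gaussianity matters.

For a graph with sparse confounding, take $1\to2\to y\leftarrow3$ and $1\leftrightarrow3\leftrightarrow2$, with $\mathcal I=\{\emptyset\}$. Every masked tree is a singleton, so the effect of $X_1$ is identifiable in monotone models. It is not identifiable in unrestricted models, because $\{2,3\}\subset\{1,2,3\}$ is a hedge (Shpitser and Pearl, 2006).

## 6 Conclusions & Future Work

In monotone and additive models, an effect fails to be identifiable for exactly two reasons. Either a masked tree connects the target intervention to a variable relevant to the outcome, or some relevant district is never left untouched. Gaussian noise relaxes the second requirement, at the price of a hard decision problem in general.

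Our proofs use full support and experiments at all dose levels. Finitely many doses, discrete treatments and finite-sample guarantees remain to be studied. The negative results concern whole model classes, so further assumptions, such as the relevance of an instrument, may restore identification.

## References

- Bogachev, V. I., Kolesnikov, A. V., and Medvedev, K. V. (2005). Triangular transformations of measures. *Sbornik: Mathematics* 196.
- Chen, Y. and Du, D. (2025). Exogenous isomorphism for counterfactual identifiability. *ICML*. arXiv:2505.02212.
- Drton, M., Foygel, R., and Sullivant, S. (2011). Global identifiability of linear structural equation models. *Annals of Statistics* 39, 865–886.
- Elahi, M. Q., Ghasemi, M., and Kocaoglu, M. (2024). Identification of average causal effects in confounded additive noise models. arXiv:2407.10014.
- Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2012). Learning linear cyclic causal models with latent variables. *JMLR* 13, 3387–3439.
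- Javaloy, A., Sánchez-Martín, P., and Valera, I. (2023). Causal normalizing flows: from theory to practice. *NeurIPS*.
- Jeunen, O., Gilligan-Lee, C. M., Mehrotra, R., and Lalmas, M. (2022). Disentangling causal effects from sets of interventions in the presence of unobserved confounders. *NeurIPS*. arXiv:2210.05446.
- Kekić, A., Garrido Mejia, S. H., and Schölkopf, B. (2025). Learning joint interventional effects from single-variable interventions in additive models. *ICML*. arXiv:2506.04945.
- Kivva, Y., Mokhtarian, E., Etesami, J., and Kiyavash, N. (2022). Revisiting the general identifiability problem. *UAI*.
- Lee, S., Correa, J. D., and Bareinboim, E. (2019). General identifiability with arbitrary surrogate experiments. *UAI*.
- Nasr-Esfahany, A., Alizadeh, M., and Shah, D. (2023). Counterfactual identifiability of bijective causal models. *ICML*.
- Saengkyongam, S. and Silva, R. (2020). Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. *UAI*.
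- Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

# Appendix

## A Proof of Proposition 2: Unspared Districts

**Mechanisms.** Give each $i\in A^-$ a child $\pi(i)\in A$. Set

$$X_j=\sum_{\pi(i)=j}X_i+U_j\quad(j\in A^-),\qquad X_j=U_j\quad(j\notin A),\qquad W=\sum_{\pi(i)=y}X_i. \tag{1}$$

Under $\mathrm{do}(X_T)$ we have $W=\sum_{j\in A^-}U_j$. Our two models share all their mechanisms and differ only in their noise laws.

**Noise.** Let $B$ be $A$ or $A^-$, and let $D$ be an unspared district of $B$. Let $P$ be the standard Gaussian law on $\mathbb R^V$, and define $P'$ by

$$\frac{dP'}{dP}(u)=1+\frac12\prod_{j\in D}\sin u_j .$$

This is a probability law with full support. Integrating out any coordinate in $D$ removes the perturbation. Every $S\in\mathcal I$ meets $D$, so $P$ and $P'$ have the same margin on $V\setminus S$. The two models therefore produce the same data.

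To check (M3) for $P'$, take disjoint $B_1,B_2$ with no bidirected edge between them. If $D\not\subseteq B_1\cup B_2$, their joint margin is standard Gaussian. Otherwise $D$, being connected, lies in one of the two sets. The joint density factorises in both cases.

Put $Z=\sum_{j\in B}U_j$, and let $\kappa=\mathbb E\sin^2\xi>0$ for a standard normal $\xi$. Writing $\mathrm i=\sqrt{-1}$, we have $\mathbb E[e^{\mathrm i\xi}\sin\xi]=\mathrm i\kappa$. Hence

$$\mathbb E_{P'}e^{\mathrm iZ}-\mathbb E_Pe^{\mathrm iZ}=\tfrac12(\mathrm i\kappa)^{|D|}e^{-|B\setminus D|/2}\neq0 .$$

So $\mathbb E\,h(Z)$ differs between the two laws for some $h\in\{\cos,\sin\}$.

**Outcome.** Suppose $B=A$, so that $Z=W+U_y$. The additive mechanism $Y=W+U_y$ gives different laws. If it gives equal means, then the monotone mechanism $Y=2(W+U_y)+h(W+U_y)$ gives different means.

Suppose $B=A^-$. Then $Z=W$, and $U_y$ is standard normal under both laws. The additive mechanism $Y=h(W)+U_y$ gives different means. ∎

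## B Proof of Theorem 1: Monotone and Additive Models

All the necessity statements follow from Propositions 1 and 2. We prove sufficiency.

### Triangular maps

Fix a topological order. Call a map $\mathbb R^B\to\mathbb R^B$ *triangular* if it is continuous and, for each $v$, its $v$th component depends only on coordinates up to $v$ and is an increasing bijection in coordinate $v$.

The inverse of a jointly continuous family of increasing bijections is jointly continuous. Consequently, triangular maps form a group of homeomorphisms. We need the classical uniqueness of triangular transport in a form that uses no densities. We write $\sim$ for equality in law.

**Lemma 1.** *Let $U$ have full support. If $F,F'$ are triangular and $F(U)\sim F'(U)$, then $F=F'$.*

*Proof.* The map $R=F'^{-1}\circ F$ is triangular and $R(U)\sim U$. Suppose inductively that $R_j(u)=u_j$ for all $j<k$ and all $u$.

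Assume that $R_k(u)>s>u_k$ for some $u$ and $s$. By continuity, $R_k(w,u_k)>s$ for all $w$ in an open neighbourhood $N$ of $u_{<k}$. Then

$$\mathsf P(U_{<k}\in N,\ U_k\le s)=\mathsf P(U_{<k}\in N,\ R_k(U)\le s)\le\mathsf P(U_{<k}\in N,\ U_k<u_k).$$

So the open set $N\times(u_k,s)$ is null for $U_{\le k}$, contradicting full support. The case $R_k(u)<u_k$ is symmetric. ∎

### Comparing two models

Fix monotone models $\mathcal M,\mathcal M'$ on $G$, with noise vectors $U,U'$. Let $r_v(x)$ be the solution $u_v$ of $x_v=f_v(x_{\mathrm{PA}(v)},u_v)$. It depends only on $x_v$ and $x_{\mathrm{PA}(v)}$. The map $r=(r_v)_{v\in V}$ is triangular. Define $r'$ in the same way, and put

$$\phi=r'\circ r^{-1}.$$

Call $B\subseteq V$ *closed* if $\phi_B(u)$ depends only on $u_B$. Call $B$ *matched* if, for every $z$, the two models give $X_B$ the same law under $\mathrm{do}(X_{V\setminus B}=z)$. Being matched is symmetric in the two models. The models produce the same data exactly when $V\setminus S$ is matched for each $S\in\mathcal I$.

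Let $r_{B,z}$ be the triangular map $x_B\mapsto r_B(x_B,z)$. Under $\mathrm{do}(X_{V\setminus B}=z)$ we have $X_B=r_{B,z}^{-1}(U_B)$.

**Lemma 2.** *If $B$ is closed, then $\phi_B=r'_{B,z}\circ r_{B,z}^{-1}$ for every $z$. A set $B$ is matched if and only if it is closed and $\phi_B(U_B)\sim U'_B$.*

*Proof.* Put $\psi_z=r'_{B,z}\circ r_{B,z}^{-1}$. For $x=(x_B,z)$ and $u=r(x)$,

$$\phi_B(u)=r'_B(x)=\psi_z(u_B).$$

As $x$ varies, every $u$ occurs, and so does every pair $(u_B,z)$. Thus $B$ is closed exactly when $\psi_z$ does not depend on $z$, and in that case $\phi_B=\psi_z$.

The two laws of $X_B$ agree at $z$ exactly when $\psi_z(U_B)\sim U'_B$. If this holds for every $z$, Lemma 1 shows that all the $\psi_z$ coincide. The converse is immediate. ∎

**Lemma 3.**

*(i) An intersection of matched sets is matched.*

*(ii) A union of closed sets is closed. A closed subset of a matched set is matched.*

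*(iii) If $B$ is matched, $D\subseteq B$, and no directed edge goes from $B\setminus D$ into $D$, then $D$ is matched.*

*(iv) If $B$ is matched, $D\subseteq B$, and no bidirected edge joins $D$ to $B\setminus D$, then $D$ is matched.*

*(v) If every district of $B$ is matched, then $B$ is matched.*

*Proof.* (ii) The first claim is immediate. The second follows from Lemma 2 by taking margins.

(i) A function on a product space that depends only on $u_{B_1}$, and also only on $u_{B_2}$, depends only on $u_{B_1\cap B_2}$. So an intersection of closed sets is closed, and (ii) applies.

(iii) Under $\mathrm{do}(X_{V\setminus B}=z)$, a further intervention on $B\setminus D$ leaves $X_D$ unchanged. Its law is therefore a margin of the common law of $X_B$.

(iv) Put $E=B\setminus D$. We show by induction on $v\in B$ that $\phi_v$ depends only on the block, $D$ or $E$, containing $v$. By symmetry, take $v\in D$. Let $D_0$ consist of the vertices of $D$ up to and including $v$, and let $E_0$ consist of the vertices of $E$ before $v$.

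Since $B$ is closed and $\phi$ is triangular, $\phi_{D_0}$ is a function of $(u_{D_0},u_{E_0})$. By induction $E_0$ is closed, so $\phi_{E_0}$ is a homeomorphism of $\mathbb R^{E_0}$.

Lemma 2 and (M3) for $\mathcal M'$ show that $\phi_{D_0}(U)$ is independent of $\phi_{E_0}(U_{E_0})$, and hence of $U_{E_0}$. By (M3) for $\mathcal M$, $U_{D_0}$ is also independent of $U_{E_0}$. Thus, for bounded continuous $h$,

$$\mathbb E\,h\big(\phi_{D_0}(U_{D_0},w)\big)=\mathbb E\,h(U'_{D_0})$$

for almost every $w$ under the law of $U_{E_0}$. The left side is continuous in $w$, so full support gives equality for every $w$.

The triangular maps $\phi_{D_0}(\cdot,w)$ therefore all send $U_{D_0}$ to the same law. By Lemma 1 they coincide, which completes the induction. Hence $D$ is closed, and it is matched by (ii).

(v) The set $B$ is closed by (ii). By (M3), the vectors $\phi_D(U_D)$ are mutually independent as $D$ ranges over the districts of $B$. So are the vectors $U'_D$. Their laws agree district by district, so $\phi_B(U_B)\sim U'_B$. ∎

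### Locating the ambiguity

From now on, assume that $\mathcal M$ and $\mathcal M'$ produce the same data.

**Lemma 4.** *If $\{v\}$ is spared, there is a smallest matched set $H_v$ containing $v$. It is a masked tree with root $v$.*

*Proof.* Some matched set $V\setminus S$ contains $v$, so $H_v$ exists by Lemma 3(i).

The vertices with a directed path to $v$ inside $H_v$ form a matched set, by Lemma 3(iii). The district of $H_v$ containing $v$ is matched, by Lemma 3(iv). By minimality, both sets equal $H_v$.

Finally, if $S\in\mathcal I$ omits $v$, minimality gives $H_v\subseteq V\setminus S$. ∎

**Lemma 5.** *Suppose [Tree] holds and every singleton in $A$ is spared. Let $B$ be $A$ or $A^-$. Then $B$ and all its districts are closed.*

*Proof.* Let $v\in B$. By [Tree], $H_v$ avoids $T$. Each of its vertices has a directed path to $v$ inside $H_v$, so $H_v\subseteq A$. If $v\ne y$, then $y\notin H_v$, because $y$ has no children. Hence $H_v\subseteq B$.

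Being bidirected-connected, $H_v$ lies in the district of $B$ containing $v$. Each district $D$ of $B$ therefore equals $\bigcup_{v\in D}H_v$. Now apply Lemma 3(ii). ∎

### Identifying the law

Assume [Tree] and [District]. Each district of $A$ is closed by Lemma 5, and it lies in some matched set $V\setminus S$. It is therefore matched by Lemma 3(ii). By Lemma 3(v), $A$ is matched.

All parents of $A$ lie in $A\cup T$. So $X_A$ is the same under $\mathrm{do}(X_T=x_T)$ as under $\mathrm{do}(X_{V\setminus A}=z)$, for any $z$ extending $x_T$. The two models thus give $X_A$ the same law under the target intervention. This proves the claim about the joint law, and shows that statement 1 implies statements 2–4.

### Identifying the mean in additive models

Assume [Tree] and [District⁻], and let both models be additive. The set $\{y\}$ is always spared, so Lemma 5 applies. It shows that $A$ is closed. The preceding argument shows that $A^-$ is matched.

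Fix $z$ extending $x_T$. By Lemma 2, in $\mathcal M$ under the target intervention,

$$X_A=r_{A,z}^{-1}(U_A)=(r'_{A,z})^{-1}\big(\phi_A(U_A)\big).$$

The $y$-coordinate of this identity reads

$$Y=g'_y(X_{\mathrm{PA}(y)})+\phi_y(U).$$

The first term has the same law as it has in $\mathcal M'$, because $A^-$ is matched and all parents of $A$ lie in $A^-\cup T$. The second term has the law of $U'_y$, because $y$ belongs to a matched set. Both terms are integrable by our convention for means. So the two means agree. ∎

## C Proof of Theorem 2: Gaussian Models

Part 1 follows from Theorem 1 and Proposition 1. For part 2, recall that [Path] and [Tree] are equivalent under full confounding.

**Lemma 6.** *If both models are Gaussian and $B$ is matched, then $\phi_B$ is affine.*

*Proof.* Let $\mu,\mu'$ be the means of $U_B,U'_B$, and let $L,L'$ be the lower Cholesky factors of their covariances. The map $u\mapsto\mu'+L'L^{-1}(u-\mu)$ is triangular and sends $U_B$ to the law of $U'_B$. By Lemmas 1 and 2 it equals $\phi_B$. ∎

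**Sufficiency.** Assume [Path] and [Pair]. By Lemma 5, $A$ is closed. Every subset of $A$ of size at most two lies in a matched set. By Lemmas 2 and 6, $\phi_A(U_A)$ is therefore Gaussian, with the same univariate and bivariate margins as $U'_A$. So $A$ is matched, and the law is identified as in Appendix B.

**Necessity.** Proposition 1 covers the failure of [Path]. Suppose [Pair] fails. Since no experiment contains $y$, there is an unspared set $\{i,j\}\subseteq A^-$, possibly with $i=j$.

Use the mechanisms (1) together with $Y=W^2+U_y$. Take centred Gaussian noise with covariance $I$ in one model and $I+\frac14(e_ie_j^\top+e_je_i^\top)$ in the other. Both matrices are positive definite, and they agree on every $V\setminus S$. So the data agree, while the target means differ by $1/2$. ∎

## D Proof of Theorem 3: Hardness

We reduce from unsatisfiability. Take a CNF formula with $n$ variables and $m\ge1$ nonempty clauses. The graph has vertices

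$$\alpha,\ \beta,\ \delta,\ t,\ y,\qquad s_1,\dots,s_n,\qquad q_1,\dots,q_m,$$

together with two vertices $\ell$ and $p_\ell$ for each of the $2n$ literals. Write $s_0=\beta$. The directed edges are:

- $s_{k-1}\to p_\ell\to\ell\to s_k$, for both literals $\ell$ of variable $k$;
- $q_j\to\ell$, when clause $j$ contains $\ell$;
- $\ell\to\delta$, for every literal $\ell$;
- $\delta\to\alpha\to y$, $\ s_n\to y$ and $t\to y$.

The bidirected edges are

$$\beta\leftrightarrow q_1\leftrightarrow\cdots\leftrightarrow q_m\leftrightarrow\alpha,\qquad \delta\leftrightarrow\alpha,\qquad \ell\leftrightarrow\alpha\ \text{ for every literal }\ell.$$

Set $\mathcal I=\{\{\alpha\},\{\beta\}\}$ and $T=\{t\}$. The construction takes polynomial time. The two claims below prove the theorem for both estimands and both classes.

### If the formula is satisfiable, the mean is not identifiable in Gaussian additive models

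Fix a satisfying assignment. Let $H$ consist of $\alpha$, $\delta$, all the $q_j$ and the true literals. This is a masked tree with root $\alpha$. Use the noise laws from the proof of Proposition 1, and the mechanisms on $H$ from its table.

Change one covariance in each model, setting

$$\operatorname{Cov}(U_\beta,U_{q_1})=\operatorname{Cov}(U'_\beta,U'_{q_1})=\varepsilon.$$

All other entries stay as they were. For small $\varepsilon>0$, both matrices remain positive definite and satisfy (M3).

Consider the directed path from $\beta$ to $s_n$ through the false literals, which avoids $H$. Let each variable on it after $\beta$ equal its predecessor plus its own noise. Set $Y=X_\alpha X_{s_n}+X_t+U_y$, and let every remaining variable outside $H$ equal its noise.

Under $\mathrm{do}(X_\alpha)$, the models have the same remaining mechanisms and noise law. Under $\mathrm{do}(X_\beta)$, the changed covariance plays no role, and the models agree as in Proposition 1. Under $\mathrm{do}(X_t)$, the expectation of $X_\alpha X_{s_n}$ is

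$$\operatorname{Cov}\Big(\sum_{j\in H}U_j,\ U_\beta\Big)=\varepsilon\ \text{ in }\mathcal M,\qquad \operatorname{Cov}(U'_\alpha,U'_\beta)=0\ \text{ in }\mathcal M'.$$

So the means differ.

### If the formula is unsatisfiable, the law is identifiable in Gaussian monotone models

Take two such models with the same data. The sets $V\setminus\{\alpha\}$ and $V\setminus\{\beta\}$ are matched, so $\phi$ is affine by Lemma 6. The Gaussian vectors $\phi(U)$ and $U'$ have the same means and covariances, except possibly for the covariance of coordinates $\alpha$ and $\beta$.

By Lemma 4, $H_\beta=\{\beta\}$, since $\beta$ has no parents. Put $H=H_\alpha$. This set omits $\beta$ and every vertex without bidirected edges.

*Case 1: $q_1\notin H$.* No bidirected edge joins $\beta$ to $H$, so $\phi_\alpha(U)$ and $\phi_\beta(U)$ are independent. So are $U'_\alpha$ and $U'_\beta$. Hence $\phi(U)\sim U'$, and $V$ is matched. By Lemma 3(iv), $V\setminus\{t\}$ is matched, so the target laws agree.

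*Case 2: $q_1\in H$.* The only bidirected path from $q_1$ to $\alpha$ passes through every $q_j$, so they all lie in $H$. Each $q_j$ has a child in $H$, so the literals in $H$ meet every clause. As the formula is unsatisfiable, $H$ contains both literals of some variable $k$. It also contains $\delta$, the only parent of $\alpha$.

Let $p\to j$ be an edge with $p\notin H$ and $j\in H$. It has the form $p_\ell\to\ell$ or $\ell\to\delta$. In either case $j\neq\alpha$, and $j$ is the only child of $p$ in $H$. We claim that $f_j$ does not depend on $x_p$.

By minimality, $H\setminus\{j\}$ is not matched. By Lemma 3(ii), it is not closed. Since $H$ is closed, some $w\in H\setminus\{j\}$ has an affine function $\phi_w$ with a nonzero coefficient on $u_j$. Now vary $x_p$ alone in the identity

$$r'_w(x)=\phi_w\big(r_H(x)\big).$$

The left side is unchanged, and so is every $r_i(x)$ with $i\in H\setminus\{j\}$. Thus $r_j(x)$ is unchanged too, which proves the claim.

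Every directed path from $\beta$ to $y$ passes through $\delta$ or through a literal of variable $k$. It therefore enters $H$, along an edge on which the mechanism does not depend. Hence, in $\mathcal M$, the outcome under $\mathrm{do}(X_t=x_t)$ equals the outcome under $\mathrm{do}(X_t=x_t,X_\beta=0)$. Exchanging the two models leaves $H$ unchanged, so the same holds in $\mathcal M'$.

Finally, Lemma 3(iv) applied to $V\setminus\{\beta\}$ shows that $V\setminus\{\beta,t\}$ is matched. The target laws therefore agree. ∎
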